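# Paying Creators Their Shapley Value: What Exact Fairness Costs in Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $M$ bandit agents pool their data for $T$ rounds, each agent's Shapley value depends on exponentially many runs that never take place. We ask whether it can be paid anyway, and how much money must change hands.

Without money, fairness costs almost the whole benefit of collaboration. With $K>M$ actions, any algorithm under which each agent's negative regret equals its Shapley value has worst-case regret $\Omega(M\sqrt{KT}/\log M)$.

With money, fairness costs nothing in the minimax rate. For long horizons we give an algorithm with regret $O(\sqrt{KMT})$ whose log determines the run of every sub-coalition. This yields budget-balanced, polynomial-time transfers that pay the exact Shapley value in expectation. Their total size is $O(\sqrt{KMT})$, which is optimal among rate-optimal algorithms.

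For general Gaussian linear bandits in dimension $d$, we obtain regret $\tilde O(d^{3/2}\sqrt{MT})$ for long horizons, with expected payouts within $\tilde O(d)$ of the Shapley value.

## 1 Introduction

A recommendation platform uses feedback on one creator's content to serve the others. Krishnamurthy, Agarwal, Subramanian and Nickel (2026) model this as a cooperative game among bandit agents, in which a coalition is worth the negative of its total regret. They pay each agent its own negative regret and show, under assumptions on the algorithm, that this payout satisfies three of the four Shapley axioms.

They do not expect it to equal the Shapley value in general. They also regard the Shapley value as impractical, because it involves exponentially many counterfactual regrets. Their experiments obtain it by running all $2^M-1$ coalitions, which a live platform cannot do.

**Example 1 (Trendsetter and follower).** Alice takes up each new topic a week before Bob. Her feedback lowers his regret by some amount $s$, while his arrives too late to help her. The Shapley value splits the saving, so Bob owes Alice $s/2$. He cannot repay her in data. The platform also does not observe $s$, since it never served Bob without Alice's data.

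> *Can a learning algorithm deliver the Shapley value without money?*
>
> *If not, can the payments be found from the one run that happened, and how large must they be?*

### 1.1 Our Contributions

1. **Fairness without transfers (Section 3).** Theorem 1 is a trade-off, valid for every algorithm, between regret and the distance from the regret payout to the Shapley value. At distance zero, and with more actions than agents, collaboration gains at most a logarithmic factor in the worst case. At the optimal regret rate, the distance is $\Omega(\sqrt{KMT})$.
2. **Exact payouts from a single run (Section 4).** For heterogeneous, time-varying subsets of $K$ actions, Theorem 2 gives a minimax rate-optimal algorithm and exact Shapley transfers. Their size matches the lower bound up to a constant.
3. **General action sets (Section 5).** Theorem 3 removes the dependence on $K$ for Gaussian linear bandits. It pays an extra factor $\sqrt d$ in regret, and the payouts have bias $\tilde O(d)$.

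### 1.2 Related Work

**Collaborative bandits.** Baek and Farias (2021) divide the cost of exploration by Nash bargaining, and Blanchard and Goyal (2025) minimize the largest group regret. Barnea, Schlisselberg and Mansour (2026) sustain collaboration as an equilibrium without money. These criteria differ from the Shapley value. We know of no earlier bounds on the regret or the transfers needed to implement it.

**Counterfactual attribution.** Rege (2026) shows that, for adaptive learners, attribution along a fixed log can differ even in sign from the effect of an intervention. Li, Lee and Bareinboim (2026) assign Shapley credit to actions by simulating counterfactual trajectories. We have no simulator, and instead design the learner so that its log suffices. The closest idea is that of Babaioff, Kleinberg and Slivkins (2015), who compute truthful auction payments from one execution of an allocation rule.

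**Borrowed techniques.** The lower bound uses the potential of Hart and Mas-Colell (1989).

In Section 4, non-increasing confidence bounds come from Babaioff et al. (2015) and Banerjee et al. (2022). The bonus is that of MOSS (Audibert and Bubeck, 2009), and replay from per-arm queues appears in Mandel et al. (2015). Lemma 1 is a comparison argument of the kind used in online matching (Karp, Vazirani and Vazirani, 1990). Sampling orders of players goes back to Mann and Shapley (1960).

Section 5 uses Gaussian data fission (Leiner et al., 2025) and the determinant-doubling argument for batched LinUCB (Abbasi-Yadkori et al., 2011; Wang et al., 2020). Its layers resemble the forests of Nagamochi and Ibaraki (1992).

## 2 Setting & Preliminaries

**Multi-agent bandit problem.** An instance has at most $M$ agents, an unknown $\theta\in\mathbb R^d$, and finite nonempty action sets $X_{a,t}\subset\mathbb R^d$ fixed in advance. In round $t\le T$, agent $a$ plays $x_{a,t}\in X_{a,t}$ and observes $\langle\theta,x_{a,t}\rangle$ plus noise. Mean rewards lie in $[-1,1]$. The noises are independent, centred and 1-sub-Gaussian, with a law depending only on the action.

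We call a pair $r=(a,t)$ a *request*, and write $r\in S$ when $a\in S$. Requests are ordered by time and then by agent label.

**Nature of collaboration.** An algorithm run by a coalition chooses its members' actions from their current action sets and their pooled past rounds. It may know $M$ and $T$. Every coalition is thus the grand coalition of some instance, so we state guarantees for all coalitions.

**Transferable utility game.** Let $W_a^C$ be the expected total reward of agent $a$ in coalition $C$, and let $W(C)=\sum_{a\in C}W_a^C$. Define
$$\mathrm{OPT}_a=\sum_t\max_{x\in X_{a,t}}\langle\theta,x\rangle,\qquad R_a^C=\mathrm{OPT}_a-W_a^C,\qquad c(C)=\sum_{a\in C}R_a^C .$$
The collaboration game is $v=-c$. Let $\phi_a(C)$ be the Shapley value of $a$ in $v$ restricted to $C$. The amount owed to $a$ is
$$g_a^C:=\phi_a(C)+R_a^C=\mathbb E\big[W(P_a\cup\{a\})-W(P_a)\big]-W_a^C, \tag{1}$$
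where $P_a$ is the set of predecessors of $a$ in a uniformly random order of $C$. These amounts sum to zero.

**Definition 1.** A *settlement* is a vector $\tau\in\mathbb R^C$ that sums to zero in every outcome. It is computed after play from fresh randomness and the *log*: the action sets, actions, rewards and random bits of the actual run. It is *exact* if $\mathbb E\tau=g^C$ for every instance and coalition. Its *volume* is $\mathbb E\|\tau\|_1$.

An exact settlement gives agent $a$ the expected payoff $\phi_a(C)$. Its volume is at least $\|g^C\|_1$. On a platform, it is an end-of-period adjustment of creators' revenues that needs no subsidy.

## 3 Fairness Without Transfers

By Fact 1 in Appendix A, every instance has a potential $\Psi$ with
$$\Psi(S)-\Psi(S\setminus\{a\})=R_a^S-g_a^S\qquad(a\in S). \tag{2}$$
We begin with a class of algorithms that includes all those satisfying Assumption 2 of Krishnamurthy et al.

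**Proposition 1.** *Suppose each agent's action depends only on the coalition's past rounds, random bits, and that agent's own current action set. If $g^C=0$ for all instances and coalitions, then $R_a^C=R_a^{\{a\}}$ for all $a\in C$.*

*Proof.* For distinct $a,b\in C$, equation (2) gives the balanced contributions identity of Myerson (1980):
$$R_a^C-R_a^{C\setminus\{b\}}=R_b^C-R_b^{C\setminus\{a\}}.$$
Fix $t$. Form one instance by shrinking all action sets in rounds $t,\dots,T$ to singletons. Form a second in the same way, but keep $X_{a,t}$. Subtracting the two identities shows that $a$'s expected regret in round $t$ of the original instance is the same in $C$ and in $C\setminus\{b\}$. Sum over $t$, and remove the other agents one at a time. ∎

A general algorithm can coordinate agents within a round, and it might aim only for approximate fairness. The next bound covers both possibilities, even if all action sets are announced in advance.

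**Theorem 1.** *Let $T\ge2d$. Consider the instances with standard Gaussian noise and $X_{a,t}\subseteq\{0,e_1,\dots,e_d\}$. Suppose an algorithm has $c(C)\le R$ and $\|g^C\|_1\le\Gamma$ for all such instances and all coalitions. Then for every integer $2\le L\le\min\{d,M\}$,*
$$R+L\,\Gamma\ \ge\ \frac{\sqrt{L\,dMT}}{64\ln L}.$$

*Proof sketch.* Let $L$ groups of agents meet each topic one after another. We compute a change in the potential along two paths. If agents are added evenly from all groups, the change is at most $R\ln L$. If followers are added before trendsetters, each newcomer finds little useful data. Its regret is then large, and by (2) so is the increase in potential, unless transfers absorb it. Appendix B has the proof.

**Corollary 1.** *In the setting of Theorem 1:*

1. *If $2\le M\le d$ and $\Gamma\le\sqrt{dT}/(128\ln M)$, then $R\ge M\sqrt{dT}/(128\ln M)$.*
2. *For every $B>0$ there is an $L$ with the following property. If $d,M\ge L$ and $R\le B\sqrt{dMT}$, then every exact settlement has worst-case volume at least $\sqrt{dMT}/L$.*

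*Proof.* For part 1, take $L=M$. For part 2, take $L$ with $\sqrt L\ge64(B+1)\ln L$. ∎

Agents who never share data achieve $\Gamma=0$ and $R=O(M\sqrt{dT})$, for example by each running Algorithm 1 below with $M=1$. So part 1 is tight up to the logarithm.

## 4 Finite Catalogues

Suppose every action set is a subset of a catalogue $[K]$ of arms, with means $\mu_i$.

**Algorithm description.** Let $Y_{i,k}$ be the reward of the $k$-th request assigned to arm $i$. Even-numbered rewards drive learning, and odd-numbered rewards are kept for the settlement.

Set $\nu=MT/K$ and $m_j=2^jM$ for $j\ge0$. Let $\bar Y_{i,j}$ be the mean of $Y_{i,2},Y_{i,4},\dots,Y_{i,2m_j}$. With $\ln_+=\max\{\ln,0\}$, define
$$w_j=\sqrt{\frac{2\ln_+(\nu/m_j)}{m_j}},\qquad U_i(n)=\min\Big(\{1\}\cup\{\bar Y_{i,j}+w_j:\ 3m_j\le n\}\Big).$$

> **Algorithm 1.** Start with all counts $n_i=0$. For each request $r$ in order, assign the arm $i\in X_r$ with the largest index $U_i(n_i)$, breaking ties by arm label. Then increase $n_i$ by one.

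At any moment, fewer than $M$ assigned pulls still await their rewards. Since $3m_j\le n$ implies $2m_j\le n-M$, the index uses only rewards from earlier rounds.

Draw the sequences $(Y_{i,k})_{k\ge1}$ in advance, and run every coalition on these same *tapes*. Each run has its correct law. Let $N_i^S$ be the final count of arm $i$ in the run of $S$.

To compare runs, we use a slightly more general process. Fix a set of *live* arms and give each request a threshold $z_r\in[-\infty,\infty]$. The request goes to its best live arm if that arm's index beats $z_r$, and is dropped otherwise. In ties, the threshold counts as an arm with a fixed label.

**Lemma 1.** *If $z_r\le z'_r$ for all $r$, then after every request the counts of the live arms satisfy $n_i\ge n'_i$.*

*Proof.* Use induction on requests. The inequality can first fail only if the primed process picks an arm $i$ with $n_i=n_i'$. That arm has the same index in both processes. Indices are non-increasing in the count, so the threshold and all competing indices are no larger in the unprimed process. Hence that process also picks $i$. ∎

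Give threshold $-\infty$ to a coalition's requests and $+\infty$ to all others. For $S\subseteq C$, the run of $C$ then has counts at least as large as the run of $S$ at all times. In particular,
$$N_i^S\le N_i^C\qquad\text{for every arm } i. \tag{3}$$
So the log of $C$ contains every reward that $S$ would have seen, and the run of $S$ can be replayed exactly.

**The settlement.** Draw one uniformly random order of $C$ and replay its prefixes. Let
$$b_{a,i}=N_i^{P_a\cup\{a\}}-N_i^{P_a}\ge0 .$$
Let $o_{a,i}$ be the number of times $a$ actually played $i$. Let $\hat\mu_i$ be the mean of the odd-numbered logged rewards of arm $i$, or zero if there are none. Pay
$$\tau_a=\sum_i(b_{a,i}-o_{a,i})\,\hat\mu_i. \tag{4}$$
We have $\sum_ib_{a,i}=T$ and $\sum_ab_{a,i}=N_i^C$. Thus (4) redistributes the credit for the pulls that actually occurred, giving exactly $T$ pulls to each agent.

**Theorem 2.** *Under Algorithm 1, every coalition $C$ of size $m\le M$ has*
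$$c(C)=O\Big(\sqrt{KmT\ln(eM/m)}+KM\Big).$$
*The settlement (4) is exact, takes $O(KM^2T)$ arithmetic operations, and has volume*
$$\mathbb E\|\tau\|_1=O\big(\sqrt{KMT}+KM\ln(eM)\big).$$

*Proof sketch.* Exactness follows from (1), (3) and the independence of the odd-numbered rewards. For the volume, note that adding $a$ can only lower the indices at which its predecessors play. The pulls credited to $a$ therefore have no more total index than $a$'s own pulls in the run of $P_a\cup\{a\}$. So $a$'s credit exceeds $\mathrm{OPT}_a$ only through index errors, and the random order spreads those errors evenly. Appendix C has the proof.

When $T\ge KM\ln^2(eM)$, both bounds are $O(\sqrt{KMT})$. This regret is minimax optimal, since one learner with $MT$ rounds can simulate the coalition (Lattimore and Szepesvári, 2020, Theorem 15.2). By Corollary 1 with $d=K-1$, the volume is optimal among algorithms with this regret, once $K$ and $M$ exceed a constant.

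To treat identical agents identically, draw the agent labels at random before play and keep them in the replays. All proofs hold conditionally on the labels.

## 5 General Action Sets

Now let the action sets be arbitrary, with $\|x\|_2\le1$, $\|\theta\|_2\le1$ and standard Gaussian noise. Actions need not repeat, so the rewards in a replay must be synthesized from observations of other actions.

**Algorithm description.** The learner uses deliberately noisy rewards, which leaves information in reserve for replays. A warm-up handles directions that are rarely available. Set
$$n_0=2dMT,\qquad \lambda=n_0^{-20},\qquad q=\lceil2d\ln(1+MT/\lambda)\rceil,\qquad J=2q+M,$$
$$\Xi=q(40+\ln J),\qquad \sigma^2=12\,\Xi,\qquad \beta=2\sigma\sqrt q .$$
For each observed reward $y_r$, let $\tilde y_r=y_r+\zeta_r$, with independent $\zeta_r\sim\mathcal N(0,\sigma^2-1)$.

> **Algorithm 2.** Start with *layers* $A_1=\dots=A_J=\lambda I$. Process each request $r=(a,t)$ as follows.
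>
> 1. *Warm-up.* If $\|x\|_{A_l^{-1}}>1$ for some layer $l$ and some $x\in X_r$, take the least such $l$. Play such an $x$ and add $xx^\top$ to $A_l$. We say that layer $l$ *absorbs* $r$.
> 2. *Learning.* Otherwise, play a maximizer of $\langle\hat\theta_t,x\rangle+2\beta\|x\|_{V_t^{-1}}$ over $X_r$. Here $V_t=\lambda I+\sum x_sx_s^\top$ and $\hat\theta_t=V_t^{-1}\sum x_s\tilde y_s$, with sums over the learning requests of earlier rounds.
>
> Ties are broken by a fixed rule.

**Theorem 3.** *Under Algorithm 2, the following hold for every coalition $C$ of size $m\le M$. The notation $\tilde O$ hides powers of $\ln n_0$.*

1. *The regret is $c(C)=\tilde O(d^{3/2}\sqrt{mT}+d^2+dM)$.*
2. *For any $S\subseteq C$, the log of $C$ can be used to generate an action sequence whose law is within total variation $O(n_0^{-9})$ of that of the run of $S$.*
3. *There is a polynomial-time settlement with*
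$$\|\mathbb E\tau-g^C\|_2=\tilde O(d),\qquad \mathbb E\|\tau\|_2=\tilde O\big(d^{3/2}\sqrt{MT}+d^2+dM\big).$$

*Proof sketch.* Suppose two optimistic runs face the same action set. If one were very uncertain about the other's choice, it would have preferred that choice to its own. Consequently the design matrix from which $S$ learns is at most $\tilde O(d)$ times the full design matrix of $C$. The added noise cancels this factor, so the rewards that $S$ needs can be split off from the reserve of $C$. Appendix D has the proof.

## 6 Conclusion

In the worst case, a platform that wants both Shapley fairness and the gains from collaboration has to move money. For finite catalogues, one run determines suitable payments, and their optimal volume is $\Theta(\sqrt{KMT})$.

Three questions remain open. The lower bound uses time-varying action sets, and fixed sets may behave differently. For general linear bandits, we do not know whether the extra $\sqrt d$ is necessary, or whether the $\ell_2$ bound on the transfers also holds in $\ell_1$. Finally, we have not determined when the Shapley values of these particular games lie in the core.

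# Supplementary Materials

## A Fundamentals

### A.1 Game theoretic aspects

Write $\mathrm{Sh}(f)$ for the Shapley vector of a game $f$.

**Fact 1 (Hart and Mas-Colell, 1989).** Every game $f$ has a potential $\Psi$ such that, for $a\in S$, the difference $\Psi(S)-\Psi(S\setminus\{a\})$ is the Shapley value of $a$ in $f$ restricted to $S$. Taking $f=c$ gives (2).

**Fact 2.** If a random game $f$ has $\mathbb Ef(S)^2\le b^2$ for every $S$, then $\mathbb E\|\mathrm{Sh}(f)\|_2\le\pi b$.

*Proof.* Let $S_u$ contain each agent independently with probability $u$. The variables $\chi_a=(\mathbf 1\{a\in S_u\}-u)/\sqrt{u(1-u)}$ are orthonormal. Owen's (1972) formula gives
$$\mathrm{Sh}_a(f)=\int_0^1\mathbb E_{S_u}\big[f(S_u\cup\{a\})-f(S_u\setminus\{a\})\big]\,du=\int_0^1\frac{\mathbb E_{S_u}[f(S_u)\chi_a]}{\sqrt{u(1-u)}}\,du .$$
Apply the triangle, Bessel and Jensen inequalities, and use $\int_0^1du/\sqrt{u(1-u)}=\pi$. ∎

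### A.2 Statistical aspects

**Fact 3 (Abbasi-Yadkori et al., 2011, Lemma 11 and Theorem 2).** Let $\|x_k\|_2\le1$ and $V_k=\lambda I+\sum_{l\le k}x_lx_l^\top$. Then
$$\sum_{k\le n}\min\big\{1,\|x_k\|^2_{V_{k-1}^{-1}}\big\}\le2\ln\frac{\det V_n}{\lambda^d}\le2d\ln(1+n/\lambda).$$
Suppose also that the $x_k$ are predictable, the noise is conditionally $\sigma$-sub-Gaussian, and $\|\theta\|_2\le1$. With probability at least $1-\delta$, the ridge estimates satisfy, for all $k$,
$$\|\hat\theta_k-\theta\|_{V_k}\le\sigma\sqrt{2\ln(1/\delta)+\ln(\det V_k/\lambda^d)}+\sqrt\lambda .$$

For $H\succeq0$, call $z\sim\mathcal N(H\theta,H)$ a *sample of precision $H$*.

**Fact 4 (Gaussian splitting).** Let $H_1,H_2\succeq0$. Without knowing $\theta$, one can turn a sample of precision $H_1+H_2$ into independent samples of precisions $H_1$ and $H_2$.

*Proof.* For such independent samples $z_1,z_2$, the likelihood ratio against $\theta=0$ depends on the data only through $z_1+z_2$. Their conditional law given the sum is therefore a Gaussian law that does not involve $\theta$. Draw from it. ∎

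## B Missing Proofs from Section 3

*Proof of Theorem 1.*

**The instances.** Let
$$m=\lfloor M/L\rfloor\ge\frac M{2L},\qquad n=\Big\lfloor\frac T{2d}\Big\rfloor\ge\frac T{4d},\qquad \Delta=\frac1{2\sqrt{2mn}} .$$
Take groups $Q_1,\dots,Q_L$ of $m$ agents each, and divide time into blocks of $n$ rounds. For $j\in[d]$, the members of $Q_h$ have action set $\{0,e_j\}$ during block $h+j-1$. At all other times they have $\{0\}$. This uses $d+L-1\le2d$ blocks.

Draw $\theta$ uniformly from $\{\pm\Delta\}^d$, and average all quantities below over $\theta$. The bounds $R$ and $\Gamma$ and equation (2) remain valid. (If $T\ge d^2$, these instances also have $\|\theta\|_2\le1$.)

**Regret of one agent.** Let $a\in S\cap Q_h$ and $s=|S\cap(Q_1\cup\dots\cup Q_h)|$. By the end of block $h+j-1$, coalition $S$ has played $e_j$ at most $sn$ times.

Fix the other coordinates of $\theta$. The laws of the history up to that time under $\theta_j=\pm\Delta$ have relative entropy at most $2sn\Delta^2$. By Pinsker's inequality, their total variation distance is at most $\Delta\sqrt{sn}$. So in each round of that block, $a$ plays the wrong action with probability at least $(1-\Delta\sqrt{sn})/2$. Each mistake costs $\Delta$, and hence
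$$R_a^S\ge\tfrac12dn\Delta\,\big(1-\Delta\sqrt{sn}\big). \tag{5}$$

**Two paths.** Let $S$ contain each agent $a$ independently with probability $p_a>0$, and put $F(p)=\mathbb E\Psi(S)$. By (2),
$$\partial_aF(p)=\mathbb E\big[R_a^S-g_a^S\ \big|\ a\in S\big].$$
We move $p$ from $(1/L,\dots,1/L)$ to $(1,\dots,1)$ in two ways.

On the diagonal $p=(u,\dots,u)$, the derivative of $F$ is $\mathbb E\,c(S)/u\le R/u$, because $\sum_{a\in S}g_a^S=0$. The total change is therefore at most $R\ln L$.

On the second path, raise the probabilities of $Q_L$ to one, then those of $Q_{L-1}$, and so on. While $Q_h$ is being raised, the groups $Q_1,\dots,Q_{h-1}$ remain at $1/L$. So for $a\in Q_h$,
$$\mathbb E[s\mid a\in S]\le m+(h-1)m/L\le2m .$$
By (5) and Jensen's inequality, $\mathbb E[R_a^S\mid a\in S]\ge dn\Delta/4$. When $Q_h$ is at level $u$, the derivative of $F$ is thus at least
$$\frac{mdn\Delta}4-\frac1u\,\mathbb E\sum_{a\in S\cap Q_h}g_a^S\ \ge\ \frac{mdn\Delta}4-\frac\Gamma u .$$
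Integrate over $u\in[1/L,1]$, sum over the $L$ groups, and compare with the diagonal path. This gives
$$(R+L\Gamma)\ln L\ \ge\ (L-1)\frac{mdn\Delta}4=\frac{(L-1)d}8\sqrt{\frac{mn}2}\ \ge\ \frac{\sqrt{LdMT}}{64}.\qquad∎$$

## C Missing Proofs from Section 4

We write $\lesssim$ for an inequality up to an absolute constant. Let $\mathcal B(S)=\{(i,n):0\le n<N_i^S\}$ be the set of pulls of $S$. Define
$$D_i=\sup_n(\mu_i-U_i(n))_+,$$
$$\Omega^+(S)=\sum_{(i,n)\in\mathcal B(S)}(U_i(n)-\mu_i)_+,\qquad \Omega^-(S)=\sum_{(i,n)\in\mathcal B(S)}(\mu_i-U_i(n))_+ .$$

**Lemma 2 (Index errors).** *Let $\varepsilon_0=9/\sqrt\nu$ and $|S|=m\ge1$. Then:*

- *(a) $\mathbb ED_i\le\varepsilon_0$;*
- *(b) $\mathbb E\Omega^+(S)\lesssim\sqrt{KmT\ln(eM/m)}+KM$;*
- *(c) $\mathbb E\Omega^-(S)\le4\varepsilon_0mT\le36\sqrt{KmT}$.*

*Proof of (a).* Integrating the sub-Gaussian tail gives
$$\mathbb E(\mu_i-\bar Y_{i,j}-w_j)_+\le\sqrt{\pi/(2m_j)}\,\min\{1,m_j/\nu\}.$$
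Sum the two geometric series over $m_j\le\nu$ and $m_j>\nu$. The total is at most $2\sqrt{\pi/2}\,(1-2^{-1/2})^{-1}\nu^{-1/2}\le\varepsilon_0$.

*Proof of (b).* Put $O_i(n)=(U_i(n)-\mu_i)_+\le2$ and $\ell(n)=1+\ln_+(\nu/n)$. For $n\ge3M$, some $j$ has $n/6<m_j\le n/3$. Then $O_i(n)\le|\bar Y_{i,j}-\mu_i|+w_j$, so
$$\big(\mathbb E\,O_i(n)^4\big)^{1/4}\lesssim\sqrt{\ell(n)/n}.$$
Let $h=mT/K$ and $\varepsilon=\sqrt{\ell(h)/h}$. For pulls with $n>h$, use $x\le\varepsilon+x^4/\varepsilon^3$. Since there are $mT$ pulls in all,
$$\mathbb E\Omega^+(S)\lesssim KM+K\sum_{1\le n\le h}\sqrt{\frac{\ell(n)}n}+mT\varepsilon+K\sum_{n>h}\frac{\ell(h)^2}{n^2\varepsilon^3}.$$
For $n\le h$ we have $\ell(n)\le\ell(h)(1+\ln(h/n))$. Also $\sum_{n>h}n^{-2}\le2/h$. So each of the last three terms is $O(K\sqrt{h\ell(h)})$. Finally, $\ell(h)=\ln(eM/m)$.

*Proof of (c).* The difficulty is that $D_i$ and $N_i^S$ are dependent. Fix $i$ and set $\alpha=\mu_i-2\varepsilon_0$. Let $N_i^\flat$ be the count of arm $i$ in the *flat run*, in which $U_i$ is replaced by the constant $\alpha$. This count is independent of tape $i$.

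Apply Lemma 1 with every arm except $i$ live. Requests not containing $i$ get threshold $-\infty$, and a dropped request stands for a pull of $i$. On requests containing $i$, consider three choices of threshold:

- the current index $z_r$ of $i$ in the true run, which reproduces the true run;
- the constant $\alpha$, which gives the flat run;
- $z'_r=\max\{z_r,\alpha\}$.

If $D_i\le2\varepsilon_0$, then $z_r\ge\alpha$ throughout, so $N_i^S\ge N_i^\flat$. This event depends only on tape $i$, and by (a) it has probability at least $1/2$. Hence $\mathbb EN_i^\flat\le2\,\mathbb EN_i^S$.

Next we show that the true run pulls $i$ at an index below $\alpha$ at most $N_i^\flat$ times. Let $r_0$ be the first request containing $i$ with $z_r<\alpha$. If there is none, the claim is trivial. The $z$ and $z'$ processes agree before $r_0$, and the $z'$ process drops at least as many requests in total. So it drops at least as many from $r_0$ onwards.

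From $r_0$ onwards, $z'_r=\alpha$ on requests containing $i$. By Lemma 1, the live indices in the flat run are never larger than in the $z'$ process. The flat run therefore drops all those requests too, which proves the claim.

It follows that arm $i$ contributes at most $2\varepsilon_0N_i^S+D_iN_i^\flat$ to $\Omega^-(S)$. By independence, this has expectation at most $4\varepsilon_0\mathbb EN_i^S$. Sum over $i$. ∎

*Proof of Theorem 2.*

**Regret.** Let $u_r^S$ be the index of the arm played at request $r$ in the run of $S$. If that arm is $i$ and an optimal arm is $i^*$, then
$$\mu_{i^*}-\mu_i\le D_{i^*}+(u_r^S-\mu_i)_+ .$$
The arm $i^*$ can be chosen deterministically. So $c(C)\le\varepsilon_0mT+\mathbb E\Omega^+(C)$, and Lemma 2 gives the bound.

**Exactness.** The transfers sum to zero because $\sum_ab_{a,i}=\sum_ao_{a,i}=N_i^C$. Condition on the random order and the even tape entries. All counts are then fixed.

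If $N_i^C=0$, arm $i$ contributes nothing, by (3). Otherwise $\hat\mu_i$ has mean $\mu_i$ and variance at most $2/N_i^C$. The conditional mean of $\tau_a$ is therefore
$$\bar\tau_a=\sum_i(b_{a,i}-o_{a,i})\mu_i .$$
Since $\mathbb E\sum_iN_i^S\mu_i=W(S)$ for every $S$, equation (1) gives $\mathbb E\tau_a=g_a^C$. The computation consists of $m$ replays of $O(KmT)$ operations each.

**Volume.** Because $\sum_a|b_{a,i}-o_{a,i}|\le2N_i^C$,
$$\mathbb E\|\tau-\bar\tau\|_1\le\mathbb E\sum_i2\sqrt{2N_i^C}\le2\sqrt{2KmT}.$$
It remains to bound $\|\bar\tau\|_1=2\sum_a(\bar\tau_a)_+$.

Write $S_a=P_a\cup\{a\}$. The sets $\mathcal B_a=\mathcal B(S_a)\setminus\mathcal B(P_a)$ partition $\mathcal B(C)$. For every $S$,
$$\sum_{(i,n)\in\mathcal B(S)}U_i(n)=\sum_{r\in S}u_r^S .$$
By Lemma 1, $u_r^{S_a}\le u_r^{P_a}$ for $r\in P_a$. Subtracting the identities for $S_a$ and $P_a$ therefore gives
$$\sum_{(i,n)\in\mathcal B_a}U_i(n)\le\sum_tu_{(a,t)}^{S_a}\le\mathrm{OPT}_a+\Omega_a^+(S_a),$$
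where $\Omega_a^+(S)$ is the part of $\Omega^+(S)$ incurred at $a$'s requests. Hence
$$\bar\tau_a\le\Big(\mathrm{OPT}_a-\sum_io_{a,i}\mu_i\Big)+\Omega_a^+(S_a)+\sum_{(i,n)\in\mathcal B_a}(\mu_i-U_i(n))_+ .$$
All three terms are nonnegative, so the right side also bounds $(\bar\tau_a)_+$. Summed over $a$, the first has expectation $c(C)$ and the third equals $\Omega^-(C)$.

For the second term, let $S_{(k)}$ be the set of the first $k$ agents in the random order. Given this set, its last agent is uniform in it. By Lemma 2(b),
$$\mathbb E\sum_a\Omega_a^+(S_a)=\sum_{k=1}^m\frac{\mathbb E\Omega^+(S_{(k)})}k\lesssim\sum_{k=1}^M\frac{\sqrt{KkT\ln(eM/k)}+KM}k\lesssim\sqrt{KMT}+KM\ln(eM).$$
The regret bound and Lemma 2(c) complete the proof. ∎

## D Missing Proofs from Section 5

### D.1 Regret

By Fact 3, each layer absorbs at most $q$ requests. Call a run *good* if $\|\hat\theta_t-\theta\|_{V_t}\le\beta$ for all $t$. By Fact 3 with $\delta=\lambda$, a run is good with probability at least $1-\lambda$.

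For a learning request $r=(a,t)$, put $\omega_r=\|x_r\|_{V_t^{-1}}$. In a good run, the choice of $x_r$ implies
$$\langle\theta,x\rangle+\beta\|x\|_{V_t^{-1}}\le\langle\theta,x_r\rangle+3\beta\omega_r\qquad\text{for all }x\in X_r. \tag{6}$$

Call round $t$ *steady* if $\det V_{t+1}\le2\det V_t$. At most $q$ rounds are not steady. In a steady round, the eigenvalues $\kappa_k$ of $V_t^{-1}(V_{t+1}-V_t)$ lie in $[0,1]$. Summing over the learning requests of that round,
$$\sum_r\omega_r^2=\sum_k\kappa_k\le2\ln\frac{\det V_{t+1}}{\det V_t}.$$
So $\sum_r\omega_r^2\le q$ over all steady rounds together. By (6) and Cauchy–Schwarz, the realized pseudo-regret of a good run of $m$ agents is at most
$$2qJ+2qM+3\beta\sqrt{qmT}. \tag{7}$$
Runs that are not good add at most $2\lambda MT$ in expectation. This proves part 1 of Theorem 3.

### D.2 One run covers the others

Fix good runs of $C$ and of $S\subseteq C$, with actions $x_r^C$ and $x_r^S$. Put
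$$G=J\lambda I+\sum_{r\in C}x_r^C(x_r^C)^\top,\qquad \xi_r=\|x_r^S\|_{G^{-1}}^2 .$$
Then $G\succeq\sum_lA_l^C$, and $G\succeq V_t^C$ for all $t$. Let $\mathcal F$ be the set of at most $q$ requests absorbed by the first layer of $C$.

**Lemma 3.** *We have $\sum_{r\in S,\,r\notin\mathcal F}\xi_r\le\Xi$. Moreover, the sum of $x_r^S(x_r^S)^\top$ over the learning requests of $S$ is $\preceq3\Xi\,G$.*

*Proof.* Recall that $\|x\|_{A^{-1}}\le1$ if and only if $xx^\top\preceq A$. Divide the requests of $S$ outside $\mathcal F$ into three classes.

1. *Requests absorbed by $C$ in a layer $l\ge2$.* Every $x\in X_r$ satisfies $xx^\top\preceq A_k^C$ for all $k<l$. So $\xi_r\le1/(l-1)$, and this class contributes at most $q(1+\ln J)$.

2. *Learning requests of $C$ that are absorbed by $S$, or that lie in a round that is not steady for one of the runs.* The same argument with all $J$ layers gives $\xi_r\le1/J$. There are at most $qJ+2qM$ such requests, so they contribute at most $3q$.

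3. *All remaining requests.* Apply (6) to $C$ with $x=x_r^S$, and to $S$ with $x=x_r^C$. Adding the two inequalities cancels the mean rewards and gives $\sqrt{\xi_r}\le3(\omega_r^C+\omega_r^S)$. This class contributes at most $18(q+q)=36q$.

The three contributions total at most $\Xi$, which proves the first claim.

Now let $r\in\mathcal F$ be a learning request of $S$. Then $x_r^S(x_r^S)^\top\preceq A_l^S$ for every $l$, so $\xi_r\le\operatorname{tr}(G^{-1}A_l^S)$. At least $J-q\ge q$ layers of $S$ absorbed no request of $\mathcal F$. Assign a different such layer to each of these requests. By the first claim, their $\xi_r$ sum to at most
$$q\lambda\operatorname{tr}(G^{-1})+\Xi\le d+\Xi .$$
So $\sum\xi_r\le2\Xi+d\le3\Xi$ over all learning requests of $S$. The trace of a positive semidefinite matrix bounds its largest eigenvalue, which gives the second claim. ∎

### D.3 Replay

In the actual run of $C$, put $y'_r=y_r-\zeta_r/(\sigma^2-1)$. The noise in $y'_r$ has variance at most 2, and we add independent Gaussian noise to make it exactly 2. It is jointly Gaussian and uncorrelated with the noise in $\tilde y_r$. It is therefore independent of all actions and all the $\tilde y$'s, on which we now condition.

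Form
$$z=\tfrac12\sum_{r\in C}x_r^Cy_r'+z_0,\qquad z_0\sim\mathcal N\big(0,\tfrac12J\lambda I\big),$$
with $z_0$ independent. Then $z\sim\mathcal N\big(\tfrac12(G-J\lambda I)\theta,\tfrac12G\big)$. Its relative entropy from a sample of precision $G/2$ is at most $J\lambda/4$. We may therefore analyse the *ideal* experiment, in which $z$ is exactly such a sample, at a total variation cost of at most $\sqrt{J\lambda}=O(n_0^{-9})$.

Use Fact 4 to split $z$ into independent samples $z_1,z_2$ of precision $G/4$. Set aside $\tilde\theta=4G^{-1}z_2\sim\mathcal N(\theta,4G^{-1})$.

To replay $S$, run Algorithm 2 on its action sets, with $z_1$ as a reserve. Warm-up requests need no rewards. When a learning request plays $x$, split a sample of precision $xx^\top/\sigma^2$ from the reserve. This sample has the law of $x\tilde y/\sigma^2$ with $\tilde y\sim\mathcal N(\langle\theta,x\rangle,\sigma^2)$, which is what the algorithm needs. Abort if the remaining precision would not be positive semidefinite.

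Conditionally on the samples already split off, the reserve is again a sample of the remaining precision. By induction, the replay agrees until it aborts with a genuine run of $S$ that is independent of the conditioning and of $z_2$.

Let $\mathcal E$ be the event that this run and the actual run are both good, so that $\mathbb P(\mathcal E)\ge1-2\lambda$. On $\mathcal E$, Lemma 3 bounds the total precision needed by $3\Xi G/\sigma^2=G/4$, so the replay does not abort. This proves part 2 of Theorem 3.

### D.4 The settlement

Define the game $f(S)=W(S)-\sum_{a\in S}W_a^C$. Then $f(\emptyset)=f(C)=0$, and $\mathrm{Sh}(f)=g^C$ by (1).

Set $\hat f(\emptyset)=\hat f(C)=0$. For every other $S$, replay $S$ from $z_1$ and let
$$h_S=\sum_{r\in S,\ r\notin\mathcal F}(x_r^S-x_r^C).$$
Let $\hat f(S)$ be $\langle\tilde\theta,h_S\rangle$ clipped to $[-n_0^4,n_0^4]$, or zero after an abort. All replays may reuse $z_1$, because only the marginal law of each $\hat f(S)$ matters below.

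In the ideal experiment, compute $h_S$ from the genuine run and put $Z=\mathbf 1_{\mathcal E}\langle\tilde\theta,h_S\rangle$. Given both runs, $\tilde\theta$ has mean $\theta$. Omitting $\mathcal F$ changes the expected sum by at most $2q$, so
$$|\mathbb EZ-f(S)|\le2q+4\lambda MT .$$

On $\mathcal E$, the quantity $\langle\theta,h_S\rangle$ is a difference of two partial regrets, each bounded by (7). By Lemma 3, the bound $\sum_r\|x_r^C\|^2_{G^{-1}}\le d$, and Cauchy–Schwarz,
$$\|h_S\|_{G^{-1}}\le\sqrt{MT\Xi}+\sqrt{MTd}.$$
Hence $\mathbb EZ^2\le b^2$ for some $b=\tilde O(d^{3/2}\sqrt{MT}+d^2+dM)$ with $b\ge1$.

Clipping changes the mean of $Z$ by at most $b^2/n_0^4=\tilde O(1)$. The law of the real $\hat f(S)$ is within total variation $O(n_0^{-9})$ of that of the clipped $Z$, and both variables are bounded by $n_0^4$. Therefore, for every $S$,
$$|\mathbb E\hat f(S)-f(S)|=\tilde O(d),\qquad \mathbb E\hat f(S)^2=O(b^2). \tag{8}$$

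Let $\tau$ be the average of the marginal contribution vectors of $\hat f$ along $M$ independent uniformly random orders of $C$. This needs at most $M^2$ replays. Each vector sums to $\hat f(C)=0$, so $\tau$ is a settlement.

We have $\mathbb E\tau-g^C=\mathrm{Sh}(\mathbb E\hat f-f)$, which has norm $\tilde O(d)$ by (8) and Fact 2.

By (8), each marginal contribution vector has expected squared norm $O(Mb^2)$. Given $\hat f$, these vectors are independent with mean $\mathrm{Sh}(\hat f)$, so $\mathbb E\|\tau-\mathrm{Sh}(\hat f)\|_2^2=O(b^2)$. Fact 2 gives $\mathbb E\|\mathrm{Sh}(\hat f)\|_2=O(b)$. Thus $\mathbb E\|\tau\|_2=O(b)$, which proves part 3 of Theorem 3. ∎
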